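# Sharp Identifiability of Deep Generative Models for Multiplex Networks with Few or No Pure Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deep generative model for multiplex networks of Zhou, Gu and Dunson. They proved it strictly identifiable when every community has two pure nodes, which forces the layers to double in width. We prove strict identifiability on a much larger parameter space, with unknown widths. A layer may have just one more node than the layer above, which is the smallest possible gap. Alternatively, it may have no pure node and a rank-deficient connection matrix. We obtain necessary and sufficient conditions for strict identifiability in three settings, and for generic identifiability when membership patterns are repeated. The proofs use a peeling argument and a zero estimate on the complex torus.

**Keywords:** Deep generative model; Identifiability; Multiplex network; Overlapping communities; Zero estimate.

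## 1 Introduction

Multiplex network data consist of many graphs on one node set, such as the brain connectomes of the participants in a study. Zhou, Gu and Dunson (2024), henceforth ZGD, describe such data by a hierarchy of random graphs. The nodes of each graph belong to overlapping communities, which are themselves the nodes of a smaller latent graph. These memberships can be interpreted only if the distribution of the data determines them.

ZGD prove strict identifiability when each community has two *pure nodes*, that is, two members that belong to no other community. Their generic identifiability theorem replaces the resulting two identity blocks by blocks from a larger class. Both results take the widths as known and require $p\ge 2d$ for a layer with $p$ nodes and $d$ communities.

Similar conditions appear in other models with binary latent layers (Gu and Dunson, 2023; Lee and Gu, 2025a; Feldman and Gu, 2026), and the usual tool is Kruskal's theorem (Kruskal, 1977; Allman et al., 2009). The closest relaxation is the double triangular condition of Lee and Gu (2025b). Applied to the edge variables of the present model, it needs $\binom p2\ge2\binom d2$, and it needs some observed edges to have a single latent parent. Lin and Xu (2026) remove pure nodes from Boolean factor models, whose response functions differ from the additive ones here. One pure node per community suffices in several overlapping block models (Kaufmann et al., 2015; Park and Arroyo, 2026), but those models have no random latent graph to integrate out.

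We strengthen the strict identifiability theorem of ZGD (their Theorem 3.4) in four ways.

1. **Width.** Layers with $p=d+1$ are allowed, and this gap cannot be reduced.
2. **Pure nodes.** Two pure nodes in the whole layer can suffice, in place of $2d$. With enough nodes, a rank condition replaces pure nodes altogether.
3. **Architecture.** The widths are identified. So is the depth, up to the unavoidable operation of integrating out top layers.
4. **Exact criteria.** Our conditions are necessary and sufficient when each community has one pure node, when the memberships form a forest, and in two-layer models with repeated membership patterns.

For repeated patterns, we also show that a condition which ZGD proved necessary for generic identifiability is sufficient.

Section 2 recalls the model, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in Appendix A.

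**Notations.** We write $[d]=\{1,\dots,d\}$, and $\langle d\rangle$ for the set of two-element subsets of $[d]$. The entrywise product is $*$, the unit vectors are $\mathbf e_s$, and the all-ones vector is $\mathbf 1$. The matrix $A_{-i}$ is $A$ without row $i$, and $A_{-i,-s}$ also omits column $s$.

## 2 Deep Generative Model for Multiplex Networks

The model has layers $0,\dots,K$ of widths $p_0,\dots,p_K\ge2$. Layer $k$ carries a symmetric binary $p_k\times p_k$ matrix $X_k$ with unit diagonal, and only $X_K$ is observed. The matrices form a Markov chain, started from an arbitrary strictly positive law $\nu$ for $X_0$. Given $X_{k-1}$, the entries of $X_k$ above the diagonal are independent, with

$$
\operatorname{logit}\mathbb P(X_{k,i,j}=1\mid X_{k-1})=C_k+a_{k,i}^\top(\Gamma_k*X_{k-1})\,a_{k,j}. \tag{1}
$$

Here $a_{k,i}^\top$ is row $i$ of the connection matrix $A_k\in\{0,1\}^{p_k\times p_{k-1}}$, the intercept $C_k$ is real, and $\Gamma_k$ is symmetric with positive entries.

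Let $\mathcal A_0$ be the set of all $\mathbf A=(A_k)_k$, and $\mathcal T_0$ the set of all $\Theta=(\nu,(C_k,\Gamma_k)_k)$. The class $\mathcal A_1$ of ZGD consists of those $\mathbf A$ in which every $A_k$ contains two disjoint identity blocks.

A *truncation* of a parameter deletes layers $0,\dots,m-1$, for some $0\le m<K$, and uses the law of $X_m$ as the new $\nu$. It leaves the law of the observed graph unchanged.

## 3 Theoretical Properties

**Definition 1 (Identifiability).** A parameter is *identifiable* in $\mathcal R\subset\mathcal A_0\times\mathcal T_0$ if every parameter in $\mathcal R$ with the same law of $X_K$ arises from it by relabeling nodes within the latent layers. The space $\mathcal R$ is *strictly identifiable* if all its parameters are identifiable. It is *generically identifiable* if, for each $\mathbf A$, the exceptional $\Theta$ form a Lebesgue null set.

We introduce two conditions on a binary $p\times d$ matrix $A$. The first suits layers with few nodes.

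**Definition 2 (Peelable Matrix).** $A$ is *peelable* if, for every nonempty $U\subset[d]$, at least two rows have exactly one 1 in the columns $U$.

In the language of erasure codes, no stopping set appears when a row is deleted (Di et al., 2002). An example with $p=d+1$ and only two pure nodes is the chain

$$
\mathbf e_1,\quad \mathbf e_1+\mathbf e_2,\quad\dots,\quad \mathbf e_{d-1}+\mathbf e_d,\quad \mathbf e_d. \tag{2}
$$

The second condition needs no pure node.

**Definition 3 (Redundant Matrix).** $A$ is *redundant* if it contains disjoint row blocks $B_1,\dots,B_r$ with a common row space, such that any $\max\{2,d-1\}$ columns of $B_1$ are linearly independent, and one of the following holds:

- (a) $r=d^2-d+1$;
- (b) $r=3$, $B_1=B_2=B_3$, and each row of $B_1$ has at most two ones.

Rows outside the blocks are arbitrary. Call $A$ *admissible* if it is peelable or redundant and has no all-ones column. Define

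$$
\mathcal A_*:=\{\mathbf A\in\mathcal A_0:\ \text{every }A_k\text{ is admissible}\}.
$$

Two identity blocks make a matrix peelable and exclude an all-ones column, so $\mathcal A_1\subset\mathcal A_*$.

**Theorem 1 (Strict Identifiability).** *The space $\mathcal A_*\times\mathcal T_0$ is strictly identifiable.*

*More generally, consider two parameters with admissible connection matrices, arbitrary latent widths, and depths $K\ge K'$. They give the same law to the observed graph if and only if the second is a relabeled truncation of the first. If the laws agree and either $K=K'$ or $p_0=p_0'$, then the architectures agree and the parameters differ only by relabeling.*

To see why a new argument is needed, take $K=1$ and $A=(I_d\ \ \mathbf 1)^\top$, which is admissible. Let $\nu$ be proportional to the product of the logistic normalizing constants in (1). Then $\mathbb P(X)$ is proportional to a log-linear function of $X$ times

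$$
\prod_{s<t\le d}\Big[1+\exp\{\Gamma_{st}(X_{st}+X_{s,d+1}+X_{t,d+1})\}\Big].
$$

Conditioning on the edges at node $d+1$ writes this law as a mixture of $2^d$ product laws. For $d\ge4$ this is fewer than the $2^{\binom d2}$ latent classes. So the tensor decomposition given by the model is not unique, although the model is identifiable. Our proof instead isolates the edges at one pure node and removes the communities one at a time.

For redundant matrices we do use Kruskal's theorem, and the difficulty is to verify its rank hypothesis for *every* $\Gamma$. If all nodes have at least three memberships, no observed edge has a single latent parent, so no triangular block exists. We obtain the rank from a zero estimate of the kind used in transcendence theory (Masser and Wüstholz, 1981; Philippon, 1986).

We next show in what sense Theorem 1 is sharp.

**Proposition 1 (Necessary Conditions).** *If $\{\mathbf A\}\times\mathcal T_0$ is strictly identifiable, then:*

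- *(i) every column of every $A_k$ has at least two ones and at least one zero;*
- *(ii) any $\max\{2,p_0-1\}$ columns of $A_1$ are linearly independent;*
- *(iii) $p_1\ge p_0+1$.*

The chain (2) attains $p_k=p_{k-1}+1$ in all layers simultaneously.

**Corollary 1 (Exact Criteria).** *Let $\mathcal A\subset\mathcal A_0$.*

- *(a) Suppose that each connection matrix occurring in $\mathcal A$ either contains one identity block or has a forest as its node–community graph. Then $\mathcal A\times\mathcal T_0$ is strictly identifiable if and only if every community, in each of these matrices, has at least two members.*
- *(b) Let $K=1$ and $d=p_0$. Suppose that in each matrix of $\mathcal A$, either every row occurs at least $d^2-d+1$ times, or every row has at most two ones and occurs at least three times. Then $\mathcal A\times\mathcal T_0$ is strictly identifiable if and only if, in each of these matrices, no column is all ones and any $\max\{2,d-1\}$ columns are linearly independent.*

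ZGD recommend at most two memberships per node, which is the second case of (b). For example, let $d\ge4$ and take three copies of each row $\mathbf e_s+\mathbf e_{s+1}$, $s<d$. This matrix has no pure node and has rank $d-1$, yet the model is strictly identifiable.

We now turn to generic identifiability. Let $D(A)$ be the matrix with rows $(1,\ a_i^\top*a_j^\top)$, $i<j$. ZGD show that each $D(A_k)$ must have full column rank. When rows are repeated, nothing else is needed.

**Theorem 2 (Generic Identifiability).** *Let $S\ge1$ and $\binom r2\ge2^{S^2+1}-1$. Suppose that in each connection matrix occurring in $\mathcal A\subset\mathcal A_0$, every row has at most $S$ ones and occurs at least $r$ times. Then $\mathcal A\times\mathcal T_0$ is generically identifiable if and only if all the matrices $D(A_k)$ have full column rank.*

*In that case, a parameter in $\mathcal A\times\mathcal T_0$ is identifiable in the whole space $\mathcal A_0\times\mathcal T_0$ whenever the above-diagonal entries of each $\Gamma_k$ are linearly independent over $\mathbb Q$.*

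For $S=2$ one may take $r=9$, whatever the number of communities. Consider $K=1$ and nine copies each of $\mathbf e_1+\mathbf e_2$, $\mathbf e_2+\mathbf e_3$, $\mathbf e_4+\mathbf e_5$ and $\mathbf e_5+\mathbf e_6$. This model is generically, but not strictly, identifiable. The generic theorem of ZGD does not cover it, since for $d\ge3$ their blocks need $d$ distinct rows.

Finally, Theorem 3.5(i) of ZGD states that on a compact parameter space, the posterior is consistent up to relabeling at every identifiable parameter in the prior support. By Theorem 1, this now applies throughout the prior support on any compact subset of $\mathcal A_*\times\mathcal T_0$.

## 4 Discussion

Several questions remain. First, our criteria are exact in the settings of Corollary 1 and Theorem 2, but they do not classify all connection matrices. In particular, Theorem 2 complements the generic theorem of ZGD and does not contain it. Second, we do not know whether the number $d^2-d+1$ of blocks can be replaced by a constant. Finally, parts (ii) and (iii) of Proposition 1 use the freedom of $\nu$, so weaker conditions may suffice below the top layer.

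## A Identifiability Theory

Sections A.1 and A.2 develop the tools. Section A.3 proves Theorem 1 from lemmas established in Section A.4. Sections A.5 and A.6 prove the remaining results.

### A.1 A Single Layer and Kruskal's Theorem

A *layer* is a tuple $(A,C,\Gamma,\nu)$, where $A$ is $p\times d$ and $\nu$ is a positive law for the latent graph $z\in\{0,1\}^{\langle d\rangle}$. It generates a graph $X$ on $[p]$ by (1). Two layers are *equivalent* if they give $X$ the same law, and primes mark the second layer. We put $n=\binom d2$ and call the elements of $\langle p\rangle$ *edges*.

The vector of logits is $\psi(z)=b+Wz$, where

$$
b_{ij}=C+\sum_s\Gamma_{ss}A_{is}A_{js},\qquad W_{ij,st}=\Gamma_{st}(A_{is}A_{jt}+A_{it}A_{js}). \tag{3}
$$

A subscript $T$ denotes restriction to an edge set $T$. For $\phi\in\mathbb R^T$ let

$$
v(\phi)=\big(\exp(x^\top\phi)\big)_{x\in\{0,1\}^T}=\bigotimes_{e\in T}(1,\exp\phi_e).
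$$

The law of $X_T$ given $z$ is a positive multiple of $v(\psi_T(z))$. Call $T$ *injective* if these $2^n$ vectors are linearly independent. Supersets of injective sets are injective.

The first lemma extends Lemma 1 of Lee and Gu (2025b), in the logistic case, to signed combinations of observed variables.

**Lemma A.1.** *Let $W\in\mathbb R^{T\times m}$ and $b\in\mathbb R^T$. Suppose that $\gamma_1,\dots,\gamma_m\in\{-1,0,1\}^T$ have disjoint supports, and that the matrix $L$ with rows $\gamma_l^\top W$ is lower triangular with nonzero diagonal. Then the vectors $v(b+Wz)$, $z\in\{0,1\}^m$, are linearly independent.*

*Proof.* Let $x^0$ indicate the positions of the negative entries of all the $\gamma_l$. The vectors $x^0+\sum_l y_l\gamma_l$, $y\in\{0,1\}^m$, are binary. The corresponding coordinates of our vectors form the matrix $[\exp(y^\top Lz)]_{y,z}$, up to positive row and column factors.

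Suppose $\sum_zc_z\exp(y^\top Lz)=0$ for all $y$. Since $\exp L_{11}\ne1$, comparing $y_1=0$ with $y_1=1$ shows that the sums over $z_1=0$ and over $z_1=1$ vanish separately. Up to positive factors, each is a system of the same form with $m-1$ variables. By induction, $c=0$. ∎

**Lemma A.2.** *Let $u_1,\dots,u_m$ be nonnegative vectors that are linearly independent over $\mathbb Q$, and let $u'_1,\dots,u'_{m'}$ be nonnegative and nonzero. Suppose that*

$$
\Big\{b+\sum_{f\in F}u_f: F\subset[m]\Big\}=\Big\{b'+\sum_{g\in G}u'_g: G\subset[m']\Big\}.
$$

*Then $b=b'$, and the two lists agree up to order.*

*Proof.* Both $b$ and $b'$ are the entrywise minimum of the set. Hence $u'_g=\sum_{f\in F_g}u_f$ for some nonempty $F_g$. For $g\neq h$, the vector $u'_g+u'_h$ is also a subset sum of the $u_f$, so the $F_g$ are disjoint. Each $u_f$ is a subset sum of the $u'_g$, so each $\{f\}$ is one of the $F_g$. ∎

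We use the following case of the theorem of Kruskal (1977). Let a three-way tensor be a sum of $R\ge2$ nonzero rank-one terms. Suppose that the factors in each of two modes are linearly independent, and that no two factors in the third mode are proportional. Then every decomposition into $R$ rank-one terms has the same terms.

Say that a layer *splits* if its edges can be partitioned into $T_1,T_2,T_3$, where $T_1$ and $T_2$ are injective and the columns of $W_{T_3}$ are linearly independent over $\mathbb Q$.

**Lemma A.3.** *Suppose that a layer splits and is equivalent to a layer with $d'\le d$. Then $d'=d$ and $b'=b$.*

*Suppose further that $A$ has three disjoint row blocks, each with distinct nonzero columns, and that $D(A)$ has full column rank. Then the layers agree up to relabeling.*

*Proof.* The joint probability matrix of $(X_{T_1},X_{T_2})$ has rank $2^n$, which forces $d'=d$. The conditional laws of $X_{T_3}$ are distinct, so Kruskal's theorem applies. Hence the two layers have the same set of $2^n$ logit vectors. By Lemma A.2, $b=b'$, and $W$ and $W'$ have the same columns up to order.

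Let $\alpha_s$ be column $s$ of $A$. For each pair $\{s,t\}$ there is thus a pair $\{s',t'\}$ such that

$$
N=\Gamma_{st}(\alpha_s\alpha_t^\top+\alpha_t\alpha_s^\top),\qquad N'=\Gamma'_{s't'}(\alpha'_{s'}\alpha_{t'}'^\top+\alpha'_{t'}\alpha_{s'}'^\top)
$$

agree off the diagonal. We recover the diagonal as in Anderson and Rubin (1956). Given a node $i$, choose two blocks that avoid it. In them choose two-element row sets $I$ and $J$, respectively, on which $(\alpha_s\ \alpha_t)$ is nonsingular. Then $N_{I,J}$ is nonsingular. Both $N$ and $N'$ have rank at most two, so their minors on rows $I\cup\{i\}$ and columns $J\cup\{i\}$ vanish. This gives $N_{ii}=N'_{ii}$.

Thus $N=N'$. The associated quadratic form factors uniquely into linear forms, up to order and scale. Since the columns are binary, $\{\alpha_s,\alpha_t\}=\{\alpha'_{s'},\alpha'_{t'}\}$ and $\Gamma_{st}=\Gamma'_{s't'}$. The $d$ columns of $A$ are distinct, so after relabeling $A'=A$ and $\Gamma'$ agrees with $\Gamma$ off the diagonal.

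Finally, $b=D(A)(C,\Gamma_{11},\dots,\Gamma_{dd})^\top$ determines $C$ and the diagonal of $\Gamma$. Injectivity of $T_1$ gives $\nu'=\nu$. ∎

### A.2 A Zero Estimate on the Torus

We first count subset sums by the usual deletion–contraction argument.

**Lemma A.4.** *If a list of vectors in a $k$-dimensional real space contains $\ell$ disjoint spanning sublists, then it has at least $(\ell+1)^k$ distinct subset sums.*

*Proof.* We show more: a list consisting of $\ell$ spanning sublists and $j$ further independent vectors has at least $(\ell+1)^{k-j}(\ell+2)^j$ subset sums. We use lexicographic induction on $(\ell,j)$, for all $k\ge j$ at once. The case $(0,0)$ is trivial, and $(\ell,0)$ follows from $(\ell-1,k)$.

For $j\ge1$, remove one of the independent vectors, $w$, and let $\Sigma$ be the set of subset sums of the rest. On each line parallel to $w$ that meets $\Sigma$, the set $\Sigma+w$ has a point outside $\Sigma$. The number of such lines is the number of subset sums in the quotient by $\mathbb Rw$. The case $(\ell,j-1)$, in dimensions $k$ and $k-1$, now gives at least

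$$
(\ell+1)^{k-j+1}(\ell+2)^{j-1}+(\ell+1)^{k-j}(\ell+2)^{j-1}=(\ell+1)^{k-j}(\ell+2)^j
$$

subset sums. ∎

Bézout's inequality (Heintz, 1983) states that the zero set in $\mathbb C^n$ of $k$ polynomials of degree at most $\Delta$ has at most $\Delta^k$ irreducible components. It has the following consequence.

> **(B)** Let $V\subset(\mathbb C^\times)^n$ be the common zero set of polynomials of degree at most $\Delta$, and let $\dim V=n-k$. Then $V$ has at most $\Delta^k$ components of dimension $n-k$.

Indeed, choose $k$ linear combinations of the defining polynomials in turn. Before each choice, every component of the current zero set in the torus has dimension above $n-k$, so it is not contained in $V$. A general combination therefore vanishes identically on none of these components. The final zero set has dimension $n-k$ and contains $V$, so its components include the top-dimensional components of $V$.

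The next proof adapts the method of translates and stabilizers of Masser and Wüstholz (1981) and Philippon (1986). Exponentials of vectors are entrywise.

**Theorem A.5 (Zero Estimate).** *Suppose that a list of vectors in $\mathbb R^n$ contains $n^2$ disjoint bases. If a polynomial $F$ in $n$ variables, of degree at most $n$, vanishes at $\exp\sigma$ for every subset sum $\sigma$ of the list, then $F=0$.*

*Proof.* Suppose $F\neq0$. Divide the bases into $n$ batches of $n$, and let $\Sigma_j$ be the set of subset sums of batch $j$. Let $V_0$ be the zero set of $F$ in $(\mathbb C^\times)^n$, and put

$$
V_j=\{y:\ \exp(\sigma)*y\in V_{j-1}\text{ for all }\sigma\in\Sigma_j\}.
$$

Then $V_0\supset\dots\supset V_n\ni\mathbf 1$, and each $V_j$ is defined by polynomials of degree at most $n$. Since $\dim V_0\le n-1$, there are $j$ and $k\ge1$ with $\dim V_j=\dim V_{j-1}=n-k$.

Let $Y$ be a component of $V_j$ of this dimension. Each translate $\exp(\sigma)*Y$, $\sigma\in\Sigma_j$, is a top-dimensional component of $V_{j-1}$. By (B), there are at most $n^k$ distinct such translates.

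Consider the group $H=\{\sigma\in\mathbb R^n:\exp(\sigma)*Y=Y\}$. Let $\sigma\in H$, let $y\in Y$, and let $g$ be a polynomial vanishing on $Y$. Then

$$
g(\exp(t\sigma)*y)=\sum_\lambda c_\lambda\exp(\lambda t),
$$

with finitely many distinct real $\lambda$. This function vanishes at every integer $t$, so all $c_\lambda$ vanish by the Vandermonde determinant. Hence $\exp(t\sigma)*Y\subset Y$ for all $t\in\mathbb C$, and replacing $t$ by $-t$ gives equality.

It follows that $H$ is a linear subspace, and that $\zeta\mapsto\exp(\zeta)*y$ is a holomorphic immersion of $H\otimes\mathbb C$ with image in $Y$. Thus $\dim H\le n-k$. By Lemma A.4 applied in $\mathbb R^n/H$, the set $\Sigma_j$ meets at least $(n+1)^k$ cosets of $H$. Different cosets give different translates of $Y$, which contradicts the bound $n^k$. ∎

### A.3 Proof of Theorem 1

Call a layer *robust* if, for each node $i$, the edges avoiding $i$ form an injective set. We need three lemmas.

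**Lemma A.6.** *If $A$ is peelable, then each $A_{-i}$ contains a $d\times d$ submatrix that is unit lower triangular after reordering. Moreover, the layer is robust.*

**Lemma A.7.** *Let $A$ be peelable with no all-ones column, and consider an equivalent layer. The two layers agree up to relabeling in each of the following cases:*

- *(i) $d\ge3$ and the second layer is robust, with any $d'\ge2$;*
- *(ii) $d=d'=2$ and $A'$ is admissible.*

**Lemma A.8.** *If $A$ is redundant, then the layer splits and is robust. If also $A$ has no all-ones column, then $D(A)$ has full column rank.*

*Proof of Theorem 1.* We first show that two equivalent layers with admissible matrices agree up to relabeling. Both are robust, by Lemmas A.6 and A.8. If either matrix is peelable with at least three columns, Lemma A.7(i) applies. Otherwise, order the layers so that $d\ge d'$. If $A$ is redundant, Lemmas A.8 and A.3 apply. If it is not, then it is peelable and $d=d'=2$, so Lemma A.7(ii) applies.

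Now take two deep parameters with the same observed law. Every latent graph has a positive law, so the preceding paragraph applies to the two bottom layers. After relabeling, these have the same width, connection matrix and coefficients, and the graphs one level up have the same law. Relabeling preserves admissibility, so we may repeat the argument. After $K'$ steps, the second parameter is a relabeled truncation of the first. The converse is immediate.

Finally, an admissible matrix has $p>d$. This follows from Lemma A.6 in the peelable case, and from $p\ge3\max\{2,d-1\}$ in the redundant case. The widths therefore increase strictly, so $p_0=p_0'$ forces $K=K'$. ∎

### A.4 Proof of Auxiliary Lemmas for Theorem 1

*Proof of Lemma A.6.* Start with $U=[d]$. Choose a row other than $i$ with exactly one 1 in $U$, remove that column from $U$, and repeat. Earlier rows vanish on the remaining columns, so the chosen rows are distinct and form a unit lower triangular matrix.

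Number its rows and columns by $[d]$. For $l<m$ and $s<t$, formula (3) shows that $W_{lm,st}\ne0$ only if $s\le l$ and $t\le m$. Also $W_{lm,lm}=\Gamma_{lm}$. This submatrix of $W$ is triangular in lexicographic order, so Lemma A.1 applies with unit vectors $\gamma_l$. ∎

*Proof of Lemma A.7.* In Steps 1 and 2, $A$ is any peelable matrix, and we allow edge-dependent intercepts $o_{ij}$ in place of $C$. This changes only $b$, so Lemma A.6 still holds.

**Step 1: the edges at a pure node.** Let $d\ge2$, and let the second layer be robust. Taking $U=[d]$ gives a row $a_i=\mathbf e_s$. The matrix $A_{-i,-s}$ is again peelable, because row $i$ vanishes outside column $s$. Let $T$ be the set of edges at $i$, indexed by $j\ne i$. In this proof, $\alpha_t$ denotes column $t$ of $A_{-i}$. We claim that

$$
b'_T=b_T,\ \text{ and the nonzero columns of }W'_T\text{ are, up to order, }\ \Gamma_{st}\alpha_t\ \ (t\ne s). \tag{4}
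$$

The vector $\psi_T(z)$ depends only on $y=(z_{st})_{t\ne s}$, and equals

$$
\phi(y)=b_T+\sum_{t\ne s}y_t\Gamma_{st}\alpha_t .
$$

By Lemma A.6, $A_{-i,-s}$ retains a triangular block when any row $j$ is deleted. So the $\alpha_t$, $t\neq s$, are linearly independent. By Lemma A.1, the vectors $v(\phi(y))$ are linearly independent, and they remain so when any one tensor factor $j$ is omitted.

The joint probability matrix of $(X_T,X_{T^c})$ is $\Lambda_T\operatorname{diag}(\nu)\Lambda_{T^c}^\top$, where the columns of each $\Lambda$ are the conditional laws given $z$. By robustness, $\Lambda_{T^c}$ has full column rank, so the joint matrix has the same column space as $\Lambda_T$. This holds for both layers. Therefore

$$
\operatorname{span}_y\,v(\phi(y))=\operatorname{span}_{z'}\,v(\psi'_T(z')). \tag{5}
$$

Fix $\tau=\psi'_T(z')$ and write $v(\tau)=\sum_yc_yv(\phi(y))$. Contract factor $j$ with $(-\exp\tau_j,\,1)$, a device familiar from Xu (2017). The left side vanishes, and independence after omitting factor $j$ gives

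$$
c_y\big(\exp\phi_j(y)-\exp\tau_j\big)=0\qquad\text{for all }y\text{ and }j.
$$

Some $c_y$ is nonzero, so $\tau=\phi(y)$ for that $y$. Thus $\{\psi'_T(z')\}\subset\{\phi(y)\}$. Equality follows from (5) and independence, and Lemma A.2 gives (4).

**Step 2: peeling with a known matrix.** We show by induction on $d\ge1$ that equivalent layers with the same peelable $A$ and the same intercepts have the same $\Gamma$. If $d=1$, the edge between two members of the community has logit $o_{ij}+\Gamma_{11}$, which determines $\Gamma_{11}$.

Let $d\ge2$. The columns of $A_{-i}$ are linearly independent, so (4) gives $\Gamma'_{st}=\Gamma_{st}$ for all $t$, including $t=s$. Consider the identity

$$
\mathbb P(X_T=x,\,X_{T^c}=\tilde x)=\sum_y\mathbb P(X_T=x\mid y)\,\mathbb P(y,\,X_{T^c}=\tilde x).
$$

The matrix $[\mathbb P(X_T=x\mid y)]$ is now the same for both layers, and it has full column rank. Hence the joint laws of $(y,X_{T^c})$ agree.

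Conditioning on $y=0$ gives two equivalent layers on the nodes other than $i$. They have positive latent laws, the common peelable matrix $A_{-i,-s}$, and the common intercepts $o_{jl}+\Gamma_{ss}A_{js}A_{ls}$. The induction hypothesis gives $\Gamma'=\Gamma$.

Injectivity then gives $\nu'=\nu$. It remains to prove that $A'=A$ and $C'=C$ after relabeling.

**Step 3: case (i).** Let $J$ be the set of communities of node $i$ under $A'$, and let $\alpha'_w$ denote the columns of $A'_{-i}$. Robustness implies that every $\alpha'_w$ is nonzero. Column $\{u,w\}$ of $W'_T$ is

$$
\Gamma'_{uw}\big(A'_{iu}\alpha'_w+A'_{iw}\alpha'_u\big).
$$

By (4), $J$ is nonempty. Some row $j$ of $A_{-i,-s}$ has exactly one 1, so row $j$ of $W'_T$ has exactly one nonzero entry. In particular, $A'_{jw}=1$ for some $w$. Row $j$ is then nonzero in every column $\{u,w\}$ with $u\in J\setminus\{w\}$. Hence $|J|\le2$.

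Suppose $J=\{u_1,u_2\}$. Since $W'_T$ has $d-1\ge2$ nonzero columns, $d'\ge3$, and we may choose $w\notin J$. Columns $\{u_1,w\}$ and $\{u_2,w\}$ are both nonzero multiples of $\alpha'_w$. This contradicts the independence of the columns in (4).

So $J$ is a singleton. Since the columns of $A$ and $A'$ are binary, (4) shows that $d'=d$ and, after relabeling, that $J=\{s\}$ and $\alpha'_t=\alpha_t$ for $t\ne s$. It also gives

$$
C\mathbf 1+\Gamma_{ss}\alpha_s=C'\mathbf 1+\Gamma'_{ss}\alpha'_s .
$$

The vector $\alpha_s$ contains a one by peelability, and a zero because $A$ has no all-ones column. Both sides therefore take exactly two values. Comparing the smaller value and its positions gives $C'=C$ and $\alpha'_s=\alpha_s$.

**Step 4: case (ii).** In either layer, the member sets $G_1,G_2$ of the two communities are distinct proper subsets of $[p]$, each of size at least two.

Say $i\in G_1\setminus G_2$. Join $i$ to two members of $G_2$, and join another member of $G_1$ to a member of $G_2$ other than itself. The single column of $W$ is nonzero on these three distinct edges. Hence the layer splits, and $b'=b$ by Lemma A.3.

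Some edge has endpoints with no common community, since there is a node outside $G_1$ and a node outside $G_2$. So $C=\min_eb_e$, and $\{e:b_e>C\}$ is the union of the cliques on $G_1$ and $G_2$. If neither set contains the other, they are the two maximal cliques of this edge set. Otherwise the larger set is its only maximal clique, and the smaller is spanned by the edges on which $b$ is largest. Thus $b$ determines $C$ and $\{G_1,G_2\}$ by the same rule in both layers. ∎

*Proof of Lemma A.8.* Write $B=B_1$. By hypothesis, a nonzero vector in $\ker B$ has no zero entry, so $\dim\ker B\le1$. We first note that

$$
Y\text{ symmetric with zero diagonal and }BYB^\top=0\quad\Longrightarrow\quad Y=0. \tag{6}
$$

This is clear if $\ker B=0$. If $\ker B=\mathbb R\kappa$, the quadratic form of $Y$ vanishes on $\kappa^\perp$, so $Y=\kappa w^\top+w\kappa^\top$ for some $w$. The zero diagonal forces $w=0$.

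For $y\in\mathbb R^{\langle d\rangle}$ we have $(Wy)_{ij}=a_i^\top Ya_j$, where $Y_{st}=\Gamma_{st}y_{st}$ and $Y_{ss}=0$. By (6), the rows of $W$ indexed by the edges between any two blocks span $\mathbb R^n$.

**Case (a).** Let $T$ consist of the edges between $n^2$ different pairs of blocks. The rows of $W_T$ contain $n^2$ disjoint bases. Suppose that $\sum_zc_zv(\psi_T(z))=0$. Then the polynomial

$$
F(\xi)=\sum_zc_z\prod_{f\in\langle d\rangle}\xi_f^{z_f}
$$

has degree at most $n$ and vanishes at $\exp(W_T^\top x)$ for every binary $x$. Theorem A.5 gives $c=0$, so $T$ is injective.

There are $r=2n+1$ blocks, hence $2n^2+n$ pairs of blocks. Assigning $n^2$ pairs to each of $T_1$ and $T_2$ leaves at least one for $T_3$, so the layer splits. Any node is avoided by at least $\binom{2n}2\ge n^2$ pairs, so the layer is robust.

**Case (b).** Form a graph on $[d]$ with a *link* $\{s,t\}$ for each row $\mathbf e_s+\mathbf e_t$ of $B$, and choose a spanning tree in each component. The *type* of an edge within the three blocks is the unordered pair of rows of $B$ copied by its endpoints. A pair of different rows has nine edges of its type, and a row paired with itself has three. We construct vectors $\gamma_{st}$ for Lemma A.1 by specifying the types and signs of their edges.

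Suppose that $s$ and $t$ lie in one component. Let $\gamma_{st}$ be a single edge whose type consists of the first and last links on the tree path from $s$ to $t$; these links may coincide. By (3), $\gamma_{st}^\top W$ is nonzero at $\{s,t\}$, and otherwise only at pairs in this component with smaller tree distance. Different pairs use different types.

If the graph is disconnected, each component contains a community with a pure row, or an odd cycle. Otherwise a $\pm1$ two-coloring of that component, extended by zero, would lie in $\ker B$. Root each tree at a community $\rho$ that has a pure row or lies on an odd cycle. Define signed sets of rows of $B$ as follows.

- For a root, $c_\rho$ is the pure row, or the odd cycle with alternating signs that start and end with $+$ at $\rho$. Its signed sum is $\mathbf e_\rho$ or $2\mathbf e_\rho$.
- For any other $s$, $c_s$ is the link from $s$ to its parent, with sign $+$.

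For $s$ and $t$ in different components, let $\gamma_{st}$ contain one edge for each pair of a row in $c_s$ and a row in $c_t$, with the product of their signs. Since (3) is bilinear in the rows, $\gamma_{st}^\top W$ is nonzero at $\{s,t\}$, and otherwise only at pairs across these two components with a smaller sum of depths. Each row of $B$ lies in at most two sets $c_s$, so each such type is needed at most four times.

Order the pairs within components by distance, and the remaining pairs by sum of depths. The resulting matrix is triangular with nonzero diagonal. By Lemma A.1, an edge set is therefore injective if it contains four edges for each pair of different rows and one edge for each row paired with itself.

Such a set survives the deletion of any node, so the layer is robust. Two disjoint such sets leave an edge of every type for $T_3$, and then $W_{T_3}$ has full column rank by (6). So the layer splits.

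**The rank of $D(A)$.** Suppose that $\delta+a_i^\top Qa_j=0$ for all $i\ne j$, where $Q$ is diagonal. Any two nodes $i,i'$ are avoided by some block, so $Q(a_i-a_{i'})\in\ker B$.

Suppose $Q_{ss}\ne0$. Column $s$ of $A$ is not constant, so we may choose $i,i'$ that differ there. Then $Q(a_i-a_{i'})$ is a nonzero kernel vector, so it has no zero entry. Hence $Q$ is invertible. Also $d\ge3$, because $\ker B=0$ when $d=2$. It now follows that any two unequal rows of $A$ differ in every entry. So $A$ has just two distinct rows, which are complementary, and at most two distinct columns. This is impossible for $d\ge3$. Thus $Q=0$ and $\delta=0$. ∎

### A.5 Proof of Theorem 2

If some $D(A_k)$ has a nonzero kernel, a small move of $(C_k,\operatorname{diag}\Gamma_k)$ along it preserves all logits. There are only finitely many relabelings, so no parameter with this $\mathbf A$ is identifiable. This is the necessity argument of ZGD.

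For sufficiency, consider one layer in which $D(A)$ has full column rank and the $\Gamma_{st}$, $s<t$, are linearly independent over $\mathbb Q$. The columns of $A$ are then distinct and nonzero. Since $r\ge3$, three copies of the list of distinct rows give the blocks required in Lemma A.3. We show that the layer splits, using the interpolation argument that underlies identifiability of binomial mixtures (Teicher, 1963).

Put $q=2^{S^2}$, and classify edges into types by the unordered pair of rows at their endpoints. Each type $\tau$ has at least $\binom r2\ge2q-1$ edges. Their common logit $\psi_\tau(z)$ depends on at most $S^2$ entries of $z$, so it takes at most $q$ values. Give $q-1$ edges of every type to each of $T_1$ and $T_2$, and the rest to $T_3$.

The set $T_3$ contains every type. So column $\{s,t\}$ of $W_{T_3}$ is $\Gamma_{st}$ times a nonzero integer vector, and these columns are linearly independent over $\mathbb Q$. In particular, the values $(\psi_\tau(z))_\tau$ determine $z$.

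As functions of $z$, the coordinates of $v(\psi_{T_1}(z))$ span all polynomials in the variables $\exp\psi_\tau(z)$ of degree at most $q-1$ in each. By Lagrange interpolation, these include the indicator of each $z$. Hence $T_1$ is injective, and so is $T_2$.

Lemma A.3 now applies against an arbitrary second layer of the same width. Applying it from the bottom layer upward proves identifiability in $\mathcal A_0\times\mathcal T_0$. Rational dependence occurs only on a countable union of hyperplanes, which is a null set. ∎

### A.6 Necessary Conditions and Exact Criteria

*Proof of Proposition 1.* In each case, we show that failure of the condition gives infinitely many parameters with one observed law.

(i) If community $s$ has at most one member, then $\Gamma_{k,ss}$ does not appear in (1). If it contains every node, then $C_k$ and $\Gamma_{k,ss}$ appear only through their sum.

(ii) Suppose that $A_1\kappa=0$, with $\kappa\ne0$ and $\kappa_s=0$ for some $s$. Choose $\Gamma_{1,st}=|\kappa_t|$ whenever $\kappa_t\ne0$. Let $Z^\pm$ be the latent graph with edges $\{s,t\}$ for which $\pm\kappa_t>0$. Then $Z^+\ne Z^-$, and

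$$
\Gamma_1*Z^+-\Gamma_1*Z^-=\mathbf e_s\kappa^\top+\kappa\mathbf e_s^\top .
$$

The two graphs give the same logits, so mass in $\nu$ can be moved between them. The only other way for (ii) to fail is that $p_0=2$ and the two columns are equal. Then $\Gamma_{1,11}$ and $\Gamma_{1,22}$ appear only through their sum.

(iii) If $p_1\le p_0$, the smooth map from $(\nu,C_1,\Gamma_1)$ to the law of $X_1$ has a domain of larger dimension than its target. By the constant rank theorem, its fibers near a point of maximal rank have positive dimension. With the other parameters fixed, the law of $X_K$ is constant on these fibers. ∎

*Proof of Corollary 1.* Necessity follows from Proposition 1. For sufficiency, we check that each matrix is admissible and apply Theorem 1.

(a) Suppose that $A$ contains an identity block. Then it has no all-ones column. For $|U|\ge2$, the pure nodes of two communities in $U$ satisfy Definition 2. For $|U|=1$, two members of that community do.

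Suppose instead that the node–community graph is a forest. The subgraph on $U$ and its members has at least two leaves. Communities have degree at least two, so these leaves are nodes with exactly one membership in $U$. An all-ones column is impossible, because it would form a four-cycle with any other column.

(b) Take every block $B_l$ to be a copy of the list of distinct rows. Then Definition 3 holds. ∎
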